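# When Does a Nadaraya-Watson Estimator Need Two Bandwidths?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nadaraya-Watson estimator may be given one bandwidth in its numerator and another in its denominator. We ask whether the second bandwidth can achieve something that no choice of kernel achieves with one. For a Gaussian design in large dimension $d$, it can. With two bandwidths, linear forms are estimated from order $d$ observations, and homogeneous harmonic polynomials of degree $k$ from order $d^k$, which is minimax. With one bandwidth and the best kernel, of arbitrary sign and shape, the required sample size is $\exp(\Theta(\sqrt d\log d))$. The gain disappears as soon as two degrees must be estimated together, as for affine functions. The lower bounds follow from a self-normalized inequality for Gaussian shifts which makes no assumption on the kernel.

## 1. Introduction

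Let $X_1,\dots,X_n$ be independent standard Gaussian vectors of $\mathbb R^d$, with density $f$, and let
$$Y_i=b(X_i)+\varepsilon_i\ ;\quad i\in\{1,\dots,n\},$$
where the $\varepsilon_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, independent of the design, and $\sigma>0$ is fixed. A kernel is a bounded integrable function $K:\mathbb R^d\to\mathbb R$ with integral one. It may take negative values. With $K_h:=h^{-d}K(\cdot/h)$, the two bandwidths Nadaraya-Watson (2bNW) estimator of $b$ is
$$\widehat b_{n,h,h'}(x):=\frac{\sum_{i=1}^nK_h(X_i-x)Y_i}{\sum_{i=1}^nK_{h'}(X_i-x)},$$
set to zero when the denominator vanishes. The case $h=h'$ is the estimator of Nadaraya [10] and Watson [13].

Comte and Marie [3] studied this estimator for $d=1$. They selected $h$ and $h'$ separately and proved risk bounds for the ratio. In their simulations, however, a single cross-validated bandwidth did about as well under large noise and much better under small noise. One is left to wonder whether there is a regression problem for which the second bandwidth is really needed. For a fair comparison, the single-bandwidth estimator must be free to use any kernel, including signed Gaussian mixtures like the one used in [3].

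We answer this question as $d\to\infty$. Let $\mathbb H_k$ be the space of homogeneous harmonic polynomials of degree $k$. Thus $\mathbb H_0$ consists of the constants, $\mathbb H_1$ of the linear forms, and $\mathbb H_k$ contains all products of $k$ distinct coordinates. With the best kernel and bandwidths, a fixed small risk requires the following sample sizes.

| Regression functions | One bandwidth | Two bandwidths |
|---|---|---|
| One space $\mathbb H_k$, $k\geqslant1$ | $d^{\Theta(\sqrt d)}$ | $\Theta(d^k)$, minimax |
| A finite sum of at least two spaces $\mathbb H_k$ | $d^{\Theta(\sqrt d)}$ | $d^{\Theta(\sqrt d)}$ |
| All polynomials of degree at most $l$, $l\geqslant1$ | $d^{\Theta(\sqrt d)}$ | $d^{\Theta(\sqrt d)}$ |

The closest earlier works deal with positive kernels. Zavatone-Veth and Pehlevan [14] argue, by a random energy model computation on the sphere, that the Nadaraya-Watson estimator still shrinks its target when $n$ is exponential in $d$. They also record Sainathan's observation that rescaling removes this bias for a homogeneous target. Biroli and Mézard [1] treat density estimation in the same regime. Conn and Li [4] avoid the curse of dimensionality by learning a bandwidth matrix. Kernel ridge regression, which is not a quotient, learns polynomials from polynomially many observations (Ghorbani *et al.* [5]).

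In the literature on attention, Chen *et al.* [2] and He *et al.* [6] show that a very flat softmax smoother, multiplied by a large gain, performs linear regression. Section 2 uses this mechanism, with the gain supplied by the second bandwidth.

The main contribution is the order $\sqrt d\log d$ in the other entries of the table. Section 3 shows that a signed kernel brings the sample size far below $e^{cd}$, and Section 4 shows that no kernel improves on the resulting order. We know of no earlier result determining the sample complexity of this estimator over all kernels. Proofs are gathered in Section 5.

**Notations:**

1. $N:=f$ is the Gaussian kernel, $\|b\|_f^2:=\int b^2f$, and $\mathcal P_l$ is the space of polynomials of degree at most $l$. Note that $\binom dk\leqslant\dim\mathbb H_k\leqslant d^k$.
2. $|\cdot|$ denotes the Euclidean norm of a vector or the Lebesgue measure of a set.
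3. $X_0$ is a copy of $X_1$, independent of the sample, and
$$\mathcal R(\widehat b,b):=\mathbb E\big[(\widehat b(X_0)-b(X_0))^2\wedge1\big]\leqslant\mathbb E\|\widehat b-b\|_f^2.$$
We truncate the loss because a signed denominator can make the mean integrated squared error (MISE) infinite.
4. The constants $c,C>0$ may change from line to line. They never depend on $n$, $d$, $b$ or $K$.

## 2. Bound on the MISE of the 2bNW estimator for a single degree

**Theorem 2.1.** *Let $k\geqslant1$ and $K=N$. Define the bandwidths by*
$$1+h^2=\Big(\frac{3d}{2k}\Big)^{1/2}\quad\text{and}\quad1+h'^2=(1+h^2)^{1+2k/d}.$$
*If $d\to\infty$ and $n/d^k\to\gamma\in(0,\infty)$, then*
$$\limsup_{d\to\infty}\ \sup_{b\in\mathbb H_k,\ \|b\|_f\leqslant1}\mathbb E\|\widehat b_{n,h,h'}-b\|_f^2\leqslant\Big(\frac{3e}{2k}\Big)^k\frac{1+\sigma^2}{\gamma}.$$

Both bandwidths have order $d^{1/4}$, and they are almost equal: $h'/h-1\sim k\log(d)/(2d)$. Smoothing multiplies the elements of $\mathbb H_k$ by $(1+h^2)^{-k}$, and the small mismatch, raised to the power $d$, cancels this factor. The order $d^k$ is optimal.

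**Proposition 2.2.** *If $n\leqslant\frac12\binom dk$, then every estimator satisfies*
$$\sup_{b\in\mathbb H_k,\ \|b\|_f=1}\mathcal R(\widehat b,b)\geqslant9^{-k}/16.$$

**Remark 2.3.** The density estimator in the denominator has $\mathbb L^2(dx)$-norm at most $(h')^{-d/2}\|f\|_2$, so its relative error tends to one. Comte and Marie [3] observed that badly undersmoothed estimators can have a good ratio. Here the same thing happens through extreme oversmoothing.

## 3. A signed kernel for the single-bandwidth estimator

With one bandwidth and $K\geqslant0$, even linear forms require $e^{cd}$ observations (see Remark 5.3). To do better, we extrapolate Gaussian kernels to bandwidth zero, following the generalized jackknife of Schucany and Sommers [11], but with a number of terms growing like $\sqrt d$.

For $\rho\in(0,1)$, put $h(\rho):=(1/\rho-1)^{1/2}$. Fix $T\geqslant1$ and consider, for $1\leqslant j\leqslant q:=\lceil10T\sqrt d\rceil$,
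$$\rho_j:=\frac{j}{q\sqrt d}\quad\text{and}\quad\lambda_j:=\prod_{i\neq j}\frac{1-\rho_i}{\rho_j-\rho_i}.$$
Define
$$K:=\frac1{\mathfrak z}\sum_{j=1}^q\lambda_j\Big(\frac{2\pi e^{\rho_j}}{\rho_j}\Big)^{d/2}N_{h(\rho_j)},\tag{1}$$
where $\mathfrak z$ is the integral of the sum.

**Theorem 3.1.** *For large $d$, $\mathfrak z\neq0$, so that (1) defines a radial kernel. With this kernel, for every $l\geqslant1$ and every sequence of sample sizes $n\geqslant d^{11T\sqrt d}$,*
$$\limsup_{d\to\infty}\ \sup_{b\in\mathcal P_l,\ \|b\|_f\leqslant1}\mathcal R(\widehat b_{n,1,1},b)\leqslant\frac1{2T^2}.$$

## 4. A lower bound for every kernel

Here is the heuristic behind the order $\sqrt d\log d$. If $F(x):=\mathbb E K(X_1-x)$, then $\mathbb E[X_1K(X_1-x)]=-\nabla F(x)$. To reproduce linear forms with one bandwidth, one therefore needs $\nabla F(x)/F(x)\approx-x$. So $F$ must have a logarithmic derivative of size $\sqrt d$ across the shell, of width of order one, where the design lives. The sample size limits the growth of the entire function $F$, and this limits its logarithmic derivative at most points to order $\log n/\log\log n$.

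For an arbitrary kernel, the sums need not be close to their expectations, which may not even exist. The next inequality therefore deals with the sums themselves.

**Theorem 4.1.** *For every $\eta\in(0,1)$, there exist $C_\eta,L_\eta>0$ with the following property. Let $L\geqslant L_\eta$ and $n\leqslant e^{L^2/9}$. Let $(Z_i,W_i)_{i\leqslant n}$ be i.i.d., where $Z_i\sim\mathcal N(0,1)$ is independent of the random element $W_i$. Let $\kappa$ be any measurable real function and put $\kappa_i(r):=\kappa(r+Z_i,W_i)$. Then, for every interval $I$ of length one,*
$$\int_I\mathbb P\left(\Big|\sum_iZ_i\kappa_i(r)\Big|>C_\eta\frac{L^2}{\log L}\Big[\Big|\sum_i\kappa_i(r)\Big|+\Big(\sum_i\kappa_i(r)^2\Big)^{1/2}\Big]\right)dr\leqslant\eta.$$

That a polynomial is rarely much smaller than its derivative is classical (Macintyre and Fuchs [9], Loomis [8]). The same principle underlies the strong anticoncentration lemma of Kane [7]. Theorem 4.1 carries it over to random sums, without any smoothness or moment condition.

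The resulting lower bound allows any denominator that depends only on $x$ and the design. Consider the estimators
$$\widehat b(x)=A(x,X_1,\dots,X_n)\sum_{i=1}^nK(X_i-x)Y_i,\tag{2}$$
where $A$ and $K$ are arbitrary measurable real functions. They include all 2bNW estimators. Put $\alpha_l:=l^{-l}/1536$.

**Theorem 4.2.** *Let $0\leqslant k<l$. There exist $c,d_0>0$, depending only on $l$ and $\sigma$, such that the following holds when $d\geqslant d_0$ and $\log n\leqslant c\sqrt d\log d$.*

*(i) Every estimator of the form (2) satisfies $\mathcal R(\widehat b,b)>\alpha_l$ for some $b\in\mathbb H_k\cup\mathbb H_l$ with $\|b\|_f=1$.*

*(ii) For a single-bandwidth Nadaraya-Watson estimator, such a $b$ can be found in $\mathbb H_l$.*

For linear forms, the failure is complete: below this order, no kernel improves on the null estimator.

**Corollary 4.3.** *If $\log n=o(\sqrt d\log d)$, then, with $\xi\sim\mathcal N(0,1)$,*
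$$\liminf_{d\to\infty}\ \inf_{K,h}\ \sup_{b\in\mathbb H_1,\ \|b\|_f=1}\mathcal R(\widehat b_{n,h,h},b)\geqslant\mathbb E(\xi^2\wedge1).$$

For a radial kernel, all these linear forms have the same risk. The bound then holds at the single function $b(x)=x_1$, even if the radial kernel and the bandwidth are tuned to it.

We can now state the table of the introduction precisely. For a space $\mathcal E$ of functions, let $n_1(\mathcal E)$ be the least $n$ for which some single-bandwidth estimator has risk $\mathcal R\leqslant\alpha$ on the unit ball of $(\mathcal E,\|\cdot\|_f)$. Define $n_2(\mathcal E)$ in the same way with 2bNW estimators, and $n_*(\mathcal E)$ with all estimators.

**Corollary 4.4.** *Fix $l\geqslant1$ and $\alpha\in(0,\alpha_l]$. As $d\to\infty$,*
$$n_2(\mathbb H_l)\asymp n_*(\mathbb H_l)\asymp d^l\quad\text{and}\quad\log n_1(\mathbb H_l)\asymp\sqrt d\log d.$$
*If $\mathbb H_k+\mathbb H_l\subset\mathcal E\subset\mathcal P_l$ for some $k<l$, then*
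$$\log n_1(\mathcal E)\asymp\log n_2(\mathcal E)\asymp\sqrt d\log d.$$

Indeed, $n_*\leqslant n_2\leqslant n_1$. The upper bounds are Theorems 2.1 and 3.1 with $\gamma$ and $T$ large. The lower bounds are Theorem 4.2 and Proposition 2.2, since $\alpha_l<9^{-l}/16$.

**Remark 4.5.** The factor $L^2/\log L$ in Theorem 4.1 has the optimal order: with a factor of smaller order, the proof of Theorem 4.2 would contradict Theorem 3.1. We do not identify the constant in front of $\sqrt d\log d$. The lower bounds allow the kernel and the bandwidths to depend on $n$, $d$, $\sigma$ and the class. They do not cover a numerator bandwidth depending on $x$ or on the data.

## 5. Proofs

We use the Gaussian hypercontractive inequality (see [7], Lemma 5),
$$\mathbb E\,b(X_0)^4\leqslant9^k\|b\|_f^4\ ;\quad b\in\mathcal P_k,\tag{3}$$
and the elementary inequality
$$u^2\wedge1\leqslant[(a+u)^2\wedge1]+[(a-u)^2\wedge1]\ ;\quad a,u\in\mathbb R.\tag{4}$$

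### 5.1. Proof of Theorem 2.1

Put $\omega_\rho(x,y):=(2\pi/\rho)^{d/2}e^{\rho|x|^2/2}N_{h(\rho)}(y-x)$, and
$$\widehat U_\rho(x):=\frac1n\sum_i\omega_\rho(x,X_i)Y_i,\qquad\widehat V_\rho(x):=\frac1n\sum_i\omega_\rho(x,X_i).$$

**Lemma 5.1.** *Let $b$ be a polynomial and $0<\rho\leqslant1/2$.*

*(a) $\mathbb E\widehat V_\rho(x)=1$ and $\mathbb E\widehat U_\rho(x)=b_\rho(x):=\mathbb E\,b(\rho x+\sqrt{1-\rho}\,X_1)$. If $b\in\mathbb H_k$, then $b_\rho=\rho^kb$.*

*(b) $\mathbb E\,\omega_\rho(x,X_1)^2=(1-\rho^2)^{-d/2}e^{\rho^2|x|^2/(1+\rho)}$.*

*(c) With $\mu_\rho:=(1-3\rho^2+2\rho^3)^{-d/2}$ and some $v_\rho\in(0,1]$,*
$$\mathbb E\big(\widehat U_\rho(X_0)-b_\rho(X_0)\big)^2\leqslant\frac{\mu_\rho}n\big(\sigma^2+\mathbb E\,b(\sqrt{v_\rho}X_1)^2\big),\qquad\mathbb E\big(\widehat V_\rho(X_0)-1\big)^2\leqslant\frac{\mu_\rho}n.$$

*Proof.* Completing the square shows that $\omega_\rho(x,\cdot)f$ is the density of $\mathcal N(\rho x,(1-\rho)I_d)$. Together with the mean value property of harmonic functions, this gives (a). Statement (b) is a Gaussian integral.

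For (c), put $a:=2\rho/(1-\rho)$. The function $\omega_\rho(x,y)^2f(x)f(y)$ is a product of the $d$ factors
$$\frac1{2\pi(1-\rho)}\exp\Big(-\frac12\big[(1-2\rho)x_j^2+y_j^2+a(y_j-x_j)^2\big]\Big).$$
The quadratic form in brackets has determinant $1+2\rho$. So the total mass is $[(1-\rho)^2(1+2\rho)]^{-d/2}=\mu_\rho$. After normalization, $y$ has distribution $\mathcal N(0,v_\rho I_d)$, where
$$v_\rho=\frac{1-\rho+2\rho^2}{1+\rho-2\rho^2}\leqslant1.$$
It remains to bound the conditional variances given $X_0$ by second moments. ∎

Now take $\rho:=(2k/(3d))^{1/2}$ and $\rho':=\rho^{1+2k/d}$, so that $h=h(\rho)$ and $h'=h(\rho')$. Since $(\rho/\rho')^{d/2}=\rho^{-k}$,
$$\widehat b_{n,h,h'}(X_0)=QU,\quad\text{where}\quad U:=\rho^{-k}\widehat U_\rho(X_0),\quad Q:=\frac{e^{-(\rho-\rho')|X_0|^2/2}}{\widehat V_{\rho'}(X_0)}.$$
As $b$ is homogeneous and $\mu_\rho\to e^k$, Lemma 5.1 gives
$$\mathbb E(U-b(X_0))^2\leqslant\frac{\rho^{-2k}\mu_\rho(1+\sigma^2)}n\longrightarrow\Big(\frac{3e}{2k}\Big)^k\frac{1+\sigma^2}\gamma.\tag{5}$$
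Moreover, $0\leqslant\rho-\rho'\leqslant(2k/d)\rho\log(1/\rho)=o(1/d)$. Hence $Q$, which does not depend on $b$, tends to $1$ in probability.

Consider the event $\Omega:=\{|X_0|^2\leqslant2d,\ \widehat V_{\rho'}(X_0)\geqslant1-d^{-1/4}\}$, on which $0\leqslant Q\leqslant1+o(1)$. Write
$$QU-b(X_0)=Q(U-b(X_0))+(Q-1)b(X_0).$$
On $\Omega$, the first term is controlled by (5). The second tends to zero in $\mathbb L^2$, uniformly in $b$, by the Cauchy-Schwarz inequality, (3) and bounded convergence.

It remains to treat $\Omega^c$. For i.i.d. nonnegative variables $\zeta_i$ with mean one, Chernoff's method and $e^{-u}\leqslant1-u+u^2/2$ ($u\geqslant0$) give
$$\mathbb P\Big(\frac1n\sum_i\zeta_i<1-\delta\Big)\leqslant\exp\Big(-\frac{n\delta^2}{2\mathbb E\zeta_1^2}\Big).$$
The second moment in Lemma 5.1(b) is bounded for $|x|^2\leqslant2d$, and $n\geqslant cd$. So $\mathbb P(\Omega^c)\leqslant Ce^{-c\sqrt d}$.

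Finally, $N_h\leqslant(h'/h)^dN_{h'}$, and for large $d$,
$$(h'/h)^d=\rho^{-k}\Big(\frac{1-\rho'}{1-\rho}\Big)^{d/2}\leqslant2\rho^{-k}.$$
Thus $|QU|\leqslant2\rho^{-k}\max_i|Y_i|$, and by (3) the fourth moment of the error is at most polynomial in $d$. By the Cauchy-Schwarz inequality, the contribution of $\Omega^c$ tends to zero. ∎

### 5.2. Proof of Proposition 2.2

Draw $b$ uniformly on the unit sphere of $\mathbb H_k$. Let $\Pi$ be the orthogonal projection onto the subspace of functions in $\mathbb H_k$ vanishing at $X_1,\dots,X_n$. This subspace has at least half the full dimension, so $\zeta:=(\Pi b)(X_0)$ satisfies $\mathbb E\zeta^2\geqslant1/2$.

Given the design, $b$ and $b-2\Pi b$ have the same distribution and produce the same data. By (4), the average risk is at least $\frac12\mathbb E(\zeta^2\wedge1)$. With $a:=2\cdot9^k$, we have $\zeta^2\leqslant a(\zeta^2\wedge1)+\zeta^4/a$, while (3) gives $\mathbb E\zeta^4\leqslant9^k\mathbb E\zeta^2$. Therefore $\mathbb E(\zeta^2\wedge1)\geqslant9^{-k}/8$. ∎

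### 5.3. Proof of Theorem 3.1

First,
$$\sum_j|\lambda_j|\leqslant\sum_j\frac{(q\sqrt d)^{q-1}}{(j-1)!(q-j)!}\leqslant(2e\sqrt d)^q,\qquad\Big|\frac{\lambda_j}{\lambda_1}\Big|=\binom{q-1}{j-1}\frac{1-\rho_1}{1-\rho_j}\leqslant2^q.$$
In absolute value, the $j$-th term of $\mathfrak z$ is at most $2^qe^{\sqrt d/2}j^{-d/2}$ times the first. So the first term dominates the sum, and $\mathfrak z\neq0$ for large $d$.

Let $b\in\mathcal P_l$ with $\|b\|_f\leqslant1$. The map $v\mapsto\mathbb E\,b(\sqrt vX_1)^2$ is a polynomial of degree at most $l$. On $[1-1/d,1]$ it is bounded by $v^{-d/2}\leqslant2$, by comparison of densities. Lagrange interpolation then gives
$$\mathbb E\,b(\sqrt vX_1)^2\leqslant Cd^l\ ;\quad v\in[0,1].\tag{6}$$
Since odd Gaussian moments vanish, $b_\rho=\sum_{k\leqslant l}\rho^kB_k$ for $\rho\in[0,1]$, where the polynomials $B_k$ sum to $b$. Jensen's inequality and (6), with $v=1-\rho+\rho^2$, give $\|b_\rho\|_f^2\leqslant Cd^l$. Interpolating at $l+1$ fixed values of $\rho$, we get $\|B_k\|_f^2\leqslant Cd^l$.

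Put $u:=(d-|X_0|^2)/2$ and $\Omega:=\{|u|\leqslant T\sqrt d\}$. By Chebyshev's inequality, $\mathbb P(\Omega^c)\leqslant1/(2T^2)$. By (1),
$$\widehat b_{n,1,1}(X_0)=\frac{\sum_j\lambda_je^{(\rho_j-1)u}\,\widehat U_{\rho_j}(X_0)}{\sum_j\lambda_je^{(\rho_j-1)u}\,\widehat V_{\rho_j}(X_0)}.\tag{7}$$

**The bias.** For $0\leqslant k\leqslant l$, the $q$-th derivative of $\rho\mapsto\rho^ke^{(\rho-1)u}$ is bounded on $[0,1]$ by $(|u|+l)^qe^{|u|}$. The $\lambda_j$ are the Lagrange weights for evaluation at $\rho=1$. So, on $\Omega$ and for large $d$, the interpolation remainder formula gives
$$\Big|\sum_j\lambda_j\rho_j^ke^{(\rho_j-1)u}-1\Big|\leqslant e^{T\sqrt d}\Big(\frac{e(T\sqrt d+l)}q\Big)^q\leqslant e^{-9T\sqrt d}.$$
Hence the conditional means, given $X_0$, of the numerator and the denominator in (7) differ from $b(X_0)$ and $1$ by at most $Cd^{l/2}e^{-9T\sqrt d}$ in $\mathbb L^2(\Omega)$.

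**The variance.** Since $\rho_j\leqslant d^{-1/2}$, the $\mu_{\rho_j}$ are bounded. By Lemma 5.1(c), (6) and Minkowski's inequality, the centered numerator and denominator have squared $\mathbb L^2(\Omega)$-norms at most
$$\frac{Cd^l(2e\sqrt d)^{2q}e^{2T\sqrt d}}n=\frac{d^{(10+o(1))T\sqrt d}}n\longrightarrow0.$$

As $b(X_0)$ is bounded in $\mathbb L^2$, the variable $(\widehat b_{n,1,1}(X_0)-b(X_0))\mathbf 1_\Omega$ tends to zero in probability, uniformly in $b$. The risk is therefore at most $\mathbb P(\Omega^c)+o(1)$. ∎

### 5.4. Proof of Theorem 4.1

For an entire function $G$ without real zeros, $r\in\mathbb R$ and $\delta>0$, define
$$\Gamma_G(r,\delta):=\log\max_{z\in\mathbb C,\ |z|\leqslant\delta}\Big|\frac{G(r+z)}{G(r)}\Big|.$$
For $G\equiv0$, set $\Gamma_G:=0$. The following lemma is proved in Section 5.4.2.

**Lemma 5.2.** *Let $G$ be as above, $J$ an interval, $R\geqslant64|J|$ and $B\geqslant1$. Assume that $\Gamma_G(r_0,R)\leqslant B$ for some $r_0\in J$. Then, for every $\delta\in(0,|J|]$ and $\tau>0$,*
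$$|\{r\in J:\Gamma_G(r,\delta)>\tau\delta\}|\leqslant\frac{C_0B}{\tau\log(R/|J|)},$$
*where $C_0$ is a universal constant.*

#### 5.4.1. Steps of the proof

We clip $\kappa$ at a level that only a bounded number of observations exceed on average. This level depends on $r$, so we follow it through three generations of intervals.

Put $\Lambda:=L^2/\log L$ and $m:=4/\eta$. Throughout, $L$ is large in terms of $\eta$ only. By translation, assume that $I=[0,1)$. Replacing $\kappa(u,w)$ by $\kappa(u,w)\mathbf 1_{|u|\leqslant L}$ changes the sums with probability at most $2ne^{-(L-1)^2/2}\leqslant\eta$, for each $r\in I$. So we assume that $\kappa$ vanishes for $|u|>L$.

**Step 1. Clipping.** For $t\geqslant0$, let $\kappa^t:=(-t)\vee(\kappa\wedge t)$. With $\varphi$ the $\mathcal N(0,1)$ density, define
$$F_t(z):=n\,\mathbb E\int\kappa^t(u,W_1)\varphi(u-z)du,$$
$$s_t(r)^2:=n\,\mathbb E\,\kappa^t(r+Z_1,W_1)^2,\qquad\nu_t(r):=n\,\mathbb P(|\kappa_1(r)|>t).$$
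The function $F_t$ is entire, and real on $\mathbb R$. For $|u|\leqslant L$, $r\in I$ and complex $|z|\leqslant L$,
$$|\varphi(u-r-z)|\leqslant e^{(L+1)|z|+|z|^2/2}\varphi(u-r)\leqslant e^{2L|z|}\varphi(u-r).$$
Consequently, for $r,r'\in I$,
$$\nu_t(r')\leqslant e^{2L|r-r'|}\nu_t(r)\quad\text{and}\quad s_t(r')\leqslant e^{L|r-r'|}s_t(r).\tag{8}$$
For $t\leqslant t'$, we have $|\kappa^{t'}-\kappa^t|\leqslant|\kappa^{t'}|\mathbf 1_{|\kappa|>t}$. The Cauchy-Schwarz inequality thus gives
$$|F_{t'}(r+z)-F_t(r+z)|\leqslant e^{2L|z|}\nu_t(r)^{1/2}s_{t'}(r).\tag{9}$$

For an interval $J\subset I$, put
$$t_J:=\inf\Big\{t\geqslant0:\inf_{r\in J}\nu_t(r)\leqslant m\Big\},\qquad s_J:=\inf_{r\in J}s_{t_J}(r),\qquad G_J:=F_{t_J}+\mathrm i s_J.$$
The level $t_J$ is finite. Both $t_J$ and $s_J$ can only increase when $J$ shrinks. Using (8) and letting $t$ tend to $t_J$ from above and from below, we obtain, for every $r\in J$,
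$$\nu_{t_J}(r)\leqslant me^{2L|J|},\qquad mt_J^2\leqslant s_{t_J}(r)^2,\qquad s_{t_J}(r)\leqslant e^{L|J|}s_J.\tag{10}$$
If $s_J=0$, then $G_J\equiv0$. Otherwise $|G_J|\geqslant s_J>0$ on $\mathbb R$.

Since $F_0=0$ and $\nu_0\leqslant n$, Inequalities (9) and (10) give
$$\Gamma_{G_I}(r,L)\leqslant\log(1+\sqrt n\,e^{2L^2+L})\leqslant3L^2\ ;\quad r\in I.\tag{11}$$
For $r\in J'\subset J$ and $|z|\leqslant\delta\leqslant|J|$, they also give
$$|G_{J'}(r+z)-G_J(r+z)|\leqslant E\,|G_{J'}(r)|,\quad\text{where}\quad E:=2\sqrt m\,e^{4L|J|}.$$
Taking $z=0$ shows that $|G_J(r)|\leqslant(1+E)|G_{J'}(r)|$. Hence $|G_{J'}(r+z)|\leqslant3Ee^{\Gamma_{G_J}(r,\delta)}|G_{J'}(r)|$, that is,
$$\Gamma_{G_{J'}}(r,\delta)\leqslant\Gamma_{G_J}(r,\delta)+4L|J|+\log(6\sqrt m).\tag{12}$$

**Step 2. Three generations.** Let $p:=\lceil\sqrt L\rceil$. For $j=0,1,2$, divide $I$ into intervals of length $p^{-j}$, called of generation $j$. Write $\Gamma_j(r,\delta):=\Gamma_{G_J}(r,\delta)$, where $J$ is the interval of generation $j$ containing $r$.

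We claim that there are numbers $\tau_j\in[\Lambda,C_\eta\Lambda]$ such that, for each $\delta\in(0,p^{-j}]$,
$$|\{r\in I:\Gamma_j(r,\delta)>\tau_j\delta\}|\leqslant(j+1)\eta.\tag{13}$$
For $j=0$, this follows from (11) and Lemma 5.2 with $R=L$.

Assume (13) for some $j\leqslant1$, and apply it with $\delta=R:=64p^{-j-1}$. For large $L$, we have $\log(6\sqrt m)\leqslant Lp^{-j}$ and $5Lp\leqslant\Lambda$. So, by (12), outside a set of measure at most $(j+1)\eta$,
$$\Gamma_{j+1}(r,R)\leqslant64\tau_jp^{-j-1}+5Lp^{-j}\leqslant B:=65\tau_jp^{-j-1}.$$
Note that $B\geqslant1$. The intervals of generation $j+1$ containing no point where this bound holds have total length at most $(j+1)\eta$. On each of the others, Lemma 5.2 with $\tau_{j+1}:=65(C_0\vee1)\tau_j/\eta$ leaves an exceptional set of measure at most $\eta p^{-j-1}$. This proves the claim.

Take $j=2$ and $\delta=1/\tau_2\leqslant p^{-2}$ in (13). By Cauchy's estimate, outside a set of measure at most $3\eta$,
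$$|F_t'(r)|\leqslant e\tau_2\big(|F_t(r)|+s_t(r)\big),\tag{14}$$
where $t=t_J$ and $J$ is the interval of generation $2$ containing $r$.

**Step 3. Return to the sample.** Fix $r$ satisfying (14). Write
$$s:=s_t(r),\qquad\kappa_i:=\kappa_i(r),\qquad\overline\kappa_i:=\kappa^t(r+Z_i,W_i),\qquad\Sigma:=\Big(\sum_i\kappa_i^2\Big)^{1/2}.$$
The sums $\sum\overline\kappa_i$, $\sum Z_i\overline\kappa_i$ and $\sum\overline\kappa_i^2$ have means $F_t(r)$, $F_t'(r)$ and $s^2$. Their variances are at most $s^2$, $4L^2s^2$ and $t^2s^2\leqslant s^4/m$, the last bound coming from (10). Also, $\nu_t(r)\leqslant e^2m$ because $L|J|\leqslant1$.

By the Chebyshev and Markov inequalities, with probability at least $1-4\eta$,
$$\Big|\sum\overline\kappa_i-F_t(r)\Big|\leqslant\frac s{\sqrt\eta},\qquad\Big|\sum Z_i\overline\kappa_i-F_t'(r)\Big|\leqslant\frac{2Ls}{\sqrt\eta},\qquad s^2\leqslant2\Sigma^2,$$
and at most $e^2m/\eta$ terms are clipped. The last property gives $\sum|\kappa_i-\overline\kappa_i|\leqslant(e^2m/\eta)^{1/2}\Sigma$. Since $|Z_i|\leqslant2L$ whenever $\kappa_i\neq0$, it follows that
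$$\Big|\sum\kappa_i-F_t(r)\Big|\leqslant C_\eta\Sigma\quad\text{and}\quad\Big|\sum Z_i\kappa_i-F_t'(r)\Big|\leqslant C_\eta L\Sigma.$$
With (14) and $L\leqslant\Lambda$, we conclude that $|\sum Z_i\kappa_i|\leqslant C_\eta\Lambda(|\sum\kappa_i|+\Sigma)$, for a larger $C_\eta$.

The integral in the theorem is thus at most $\eta+3\eta+4\eta$. Replacing $\eta$ by $\eta/8$ ends the proof. ∎

#### 5.4.2. Proof of Lemma 5.2

**Polynomials.** We first show that, for a monic polynomial $P$ of degree $q\geqslant1$ without real zeros,
$$|\{r\in\mathbb R:\Gamma_P(r,\delta)>\tau\delta\}|\leqslant8\pi q/\tau.\tag{15}$$
Let $a_1,\dots,a_q$ be its roots, with those in the upper half-plane replaced by their conjugates. Put
$$\widetilde P(z):=\prod_j(z-a_j)\quad\text{and}\quad g(z):=\sum_j\frac1{z+\mathrm i\delta-a_j}.$$
Then $|\widetilde P|=|P|$ on $\mathbb R$, and $|P(r+u+\mathrm iv)|\leqslant|\widetilde P(r+u+\mathrm i\delta)|$ for $u,v\in[-\delta,\delta]$. Using $\log|1+w|\leqslant\operatorname{Re}w+|w|^2/2$ and $\delta\sum_j|r+\mathrm i\delta-a_j|^{-2}\leqslant|\operatorname{Im}g(r)|$, we get
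$$\Gamma_P(r,\delta)\leqslant\frac32\delta|g(r)|+\log\Big|\frac{\widetilde P(r+\mathrm i\delta)}{\widetilde P(r)}\Big|.$$
The last term is nonnegative. Its integral over $\mathbb R$ is $\pi q\delta$, because $\int\log(1+a^2/r^2)dr=2\pi|a|$. So it exceeds $\tau\delta/2$ on a set of measure at most $2\pi q/\tau$.

For the first term, we recall the classical weak-type argument. For $\lambda>0$, the function $H:=\mathrm ig/(\mathrm ig+\lambda)$ is analytic on the closed upper half-plane, where $\operatorname{Re}(\mathrm ig)>0$. Its real part is nonnegative there, and at least $1/2$ where $|g|\geqslant\lambda$. Since $H(z)=\mathrm iq/(\lambda z)+O(|z|^{-2})$ at infinity, Cauchy's theorem gives $\int_{\mathbb R}\operatorname{Re}H=\pi q/\lambda$. Hence $|\{r:|g(r)|\geqslant\lambda\}|\leqslant2\pi q/\lambda$, and $\lambda=\tau/3$ yields (15).

**Entire functions.** Assume that $G\not\equiv0$, and put $\varrho:=(R|J|)^{1/2}\in[8|J|,R/8]$. Let $P$ be the monic polynomial whose roots are the zeros of $G$ in $|z-r_0|\leqslant\varrho$, with multiplicity. By Jensen's formula, $\deg P\leqslant2B/\log(R/|J|)$, and $G$ has at most $B/\log2$ zeros in $|z-r_0|\leqslant R/2$.

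Landau's lemma (Titchmarsh [12], Section 3.9, Lemma $\alpha$) states that if $G$ is analytic and $|G/G(r_0)|\leqslant e^B$ on $|z-r_0|\leqslant R$, with $B\geqslant1$, then
$$\Big|\frac{G'(z)}{G(z)}-\sum_a\frac1{z-a}\Big|\leqslant\frac{CB}R\ ;\quad|z-r_0|\leqslant R/4.$$
Here $a$ runs over the zeros of $G$ in $|z-r_0|\leqslant R/2$, and $C$ is universal.

On the disc $|z-r_0|\leqslant2|J|$, the zeros of $G$ that are not roots of $P$ are at distance at least $\varrho/2$. So the logarithmic derivative of $G/P$ is bounded there by $C_1B/\varrho$, with $C_1$ universal. Therefore
$$\Gamma_G(r,\delta)\leqslant\Gamma_P(r,\delta)+C_1B\delta/\varrho\ ;\quad r\in J.$$
If $C_1B/\varrho\leqslant\tau/2$, the lemma follows from (15) with $\tau/2$ in place of $\tau$ (the case $P=1$ is trivial). Otherwise $|J|\leqslant2C_1B\tau^{-1}(|J|/R)^{1/2}$, and the whole of $J$ satisfies the required bound. ∎

### 5.5. Proof of Theorem 4.2

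Assume that $\mathcal R(\widehat b,b)\leqslant\alpha_l$ for all the functions $b$ in the statement. Put
$$w_i:=A(X_0,X_1,\dots,X_n)K(X_i-X_0)\quad\text{and}\quad\beta:=l^{-l/2}/4,$$
so that $\alpha_l=\beta^2/96$.

**Step 1. Consequences of a small risk.** Let $j\in\{k,l\}$ in case (i), and $j=l$ in case (ii). Let $\Phi_j$ be the vector formed by an orthonormal basis of $\mathbb H_j$, whose dimension is $D_j\leqslant d^j$. For a unit vector $\theta$ and $b=\langle\theta,\Phi_j\rangle$,
$$\widehat b(X_0)-b(X_0)=\langle\theta,\Delta_j\rangle+\langle w,\varepsilon\rangle,\quad\text{where}\quad\Delta_j:=\sum_iw_i\Phi_j(X_i)-\Phi_j(X_0).\tag{16}$$
Using $\pm\theta$ and (4), both $\mathbb E[\langle\theta,\Delta_j\rangle^2\wedge1]$ and $\mathbb E[\langle w,\varepsilon\rangle^2\wedge1]$ are at most $2\alpha_l$.

Since $u\wedge1\geqslant u-u^2/4$, any variable with $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4\leqslant3$ satisfies $\mathbb E(\zeta^2\wedge1)\geqslant1/4$. This applies to a standard Gaussian variable, and to $\sqrt{D_j}\,\theta_1$ when $\theta$ is uniform on the sphere. Conditioning on $X_0,\dots,X_n$, we get
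$$\mathbb P(\sigma|w|>1)\leqslant8\alpha_l\leqslant\frac1{12}\quad\text{and}\quad\mathbb P(|\Delta_j|>\beta d^{j/2})\leqslant\frac{8\alpha_l}{\beta^2}=\frac1{12}.$$

Choose $l$ disjoint blocks of $d':=\lfloor d/l\rfloor$ coordinates. Write the projection of $X_0$ on block $a$ as $r_a\mathbf e_a$, with $r_a>0$ and $|\mathbf e_a|=1$. For $0\leqslant j\leqslant l$, define
$$\psi_j(y):=\prod_{a\leqslant j}\langle\mathbf e_a,y\rangle\quad\text{and}\quad M_j:=\sum_iw_i\psi_j(X_i).$$
The $\mathbf e_a$ are orthonormal, so $\psi_j$ is an element of $\mathbb H_j$ of norm one. Hence $|M_j-r_1\cdots r_j|\leqslant|\Delta_j|$. As $r_a^2/d\to1/l$ in probability, we have, with probability at least $3/4-o(1)$,
$$|w|\leqslant1/\sigma,\qquad|M_k|\leqslant2d^{k/2},\qquad M_l\geqslant2\beta d^{l/2}.\tag{17}$$
In case (ii), take $k=0$. The middle inequality is then automatic, because $M_0=\sum_iw_i\in\{0,1\}$.

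**Step 2. From one degree to the next.** Let $L^2:=9c\sqrt d\log d$ and $\Lambda:=L^2/\log L$. Then $n\leqslant e^{L^2/9}$. For large $d$, we also have $L\leqslant\Lambda\leqslant36c\sqrt d$ and $L\leqslant\sqrt d$.

Fix $j<l$, and write $\mathbf e:=\mathbf e_{j+1}$, $r:=r_{j+1}$ and $X_0=r\mathbf e+x'$. Condition on $(\mathbf e,x')$. Then $r$ is independent of the sample and has the $\chi_{d'}$ distribution. Its density is bounded by a universal constant, and $\mathbb P(|r-\sqrt{d'}|>T)\leqslant2/T^2$.

The variables $Z_i:=-\langle\mathbf e,X_i\rangle$ and $W_i:=X_i+Z_i\mathbf e$ satisfy the assumptions of Theorem 4.1. With $\kappa(u,y):=K(y-x'-u\mathbf e)\psi_j(y)$,
$$\kappa_i(r)=K(X_i-X_0)\psi_j(X_i)\quad\text{and}\quad Z_i\kappa_i(r)=-K(X_i-X_0)\psi_{j+1}(X_i).$$
Let $\eta'>0$. Apply Theorem 4.1 on the $2T$ unit intervals covering $[\sqrt{d'}-T,\sqrt{d'}+T]$, with an integer $T$ large and then $\eta$ small, both in terms of $\eta'$. Multiplying by $|A|$, we find that with probability at least $1-\eta'$,
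$$|M_{j+1}|\leqslant C(\eta')\Lambda\Big[|M_j|+\Big(\sum_iw_i^2\psi_j(X_i)^2\Big)^{1/2}\Big].\tag{18}$$

**Step 3. Conclusion.** Take $\eta'=1/(4l)$. With probability $1-o(1)$, $\max_{i,a}|\langle\mathbf e_a,X_i\rangle|\leqslant L$. For large $d$, this bound, (17) and all the inequalities (18) hold together with positive probability.

On that event, $u_j:=|M_j|+L^j|w|$ satisfies $u_{j+1}\leqslant C_l\Lambda u_j$, where $C_l$ depends only on $l$. Thus
$$2\beta d^{l/2}\leqslant u_l\leqslant(C_l\Lambda)^{l-k}u_k\leqslant(36C_lc)^{l-k}(2+1/\sigma)\,d^{l/2}.$$
This is impossible when $c$ is small in terms of $l$ and $\sigma$. ∎

**Remark 5.3.** If $K\geqslant0$ and $h=h'$, then $\sum_i|w_i|\leqslant1$, so $|M_l|\leqslant\max_{i,a}|\langle\mathbf e_a,X_i\rangle|^l$. Step 1 uses no bound on $n$. So (17) and the Gaussian tail bound show that a risk at most $\alpha_l$ on the unit sphere of $\mathbb H_l$ forces $\log n\geqslant cd$.

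### 5.6. Proof of Corollary 4.3

Keep the notation of Section 5.5, with $l=1$ and $\Phi_1(x)=x$, and take $L^2:=9\log(n\vee d)$. Then $\Lambda=o(\sqrt d)$. Inequality (18) uses no assumption on the risk. Since $|M_0|\leqslant1$, it shows that with probability at least $1-\eta'$,
$$|\Delta_1|\geqslant|X_0|-|M_1|\geqslant|X_0|-o(\sqrt d)(1+|w|).$$
By the Cauchy-Schwarz inequality, $v:=|\Delta_1|^2/d+\sigma^2|w|^2\geqslant1-o(1)$ with probability at least $1-\eta'-o(1)$, uniformly in $K$ and $h$.

Now average the risk over $\theta$ uniform on the sphere. Given $X_0,\dots,X_n$, the error (16) is distributed as $|\Delta_1|\theta_1+\sigma|w|\xi$, with $\xi$ independent of $\theta$. By Scheffé's lemma, $\sqrt d\,\theta_1$ converges to $\mathcal N(0,1)$ in total variation. So the conditional loss equals $\mathbb E_\xi(v\xi^2\wedge1)+o(1)$, uniformly.

The average risk is therefore at least $(1-\eta')\mathbb E(\xi^2\wedge1)-o(1)$, and $\eta'$ is arbitrary. ∎

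## References

[1] G. Biroli and M. Mézard. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.

[2] S. Chen, H. Sheen, T. Wang and Z. Yang. Training dynamics of multi-head softmax attention for in-context learning: emergence, convergence, and optimality. arXiv:2402.19442, 2024.

[3] F. Comte and N. Marie. On a Nadaraya-Watson estimator with two bandwidths. *Electron. J. Statist.* 15, 2566–2607, 2021.

[4] D. Conn and G. Li. An oracle property of the Nadaraya-Watson kernel estimator for high-dimensional nonparametric regression. *Scand. J. Statist.* 46, 735–764, 2019.

[5] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 1029–1054, 2021.

[6] J. He, X. Pan, S. Chen and Z. Yang. In-context linear regression demystified: training dynamics and mechanistic interpretability of multi-head softmax attention. arXiv:2503.12734, 2025.

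[7] D. M. Kane. The correct exponent for the Gotsman-Linial conjecture. arXiv:1210.1283, 2012.

[8] L. H. Loomis. A note on the Hilbert transform. *Bull. Amer. Math. Soc.* 52, 1082–1086, 1946.

[9] A. J. Macintyre and W. H. J. Fuchs. Inequalities for the logarithmic derivatives of a polynomial. *J. London Math. Soc.* 15, 162–168, 1940.

[10] E. A. Nadaraya. On estimating regression. *Theory Probab. Appl.* 9, 141–142, 1964.

[11] W. R. Schucany and J. P. Sommers. Improvement of kernel type density estimators. *J. Amer. Statist. Assoc.* 72, 420–423, 1977.

[12] E. C. Titchmarsh. *The Theory of the Riemann Zeta-Function*, 2nd edition. Oxford University Press, 1986.

[13] G. S. Watson. Smooth regression analysis. *Sankhyā A* 26, 359–372, 1964.

[14] J. A. Zavatone-Veth and C. Pehlevan. Nadaraya-Watson kernel smoothing as a random energy model. arXiv:2408.03769, 2024.
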